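# Which Prediction Sets Suffice for Conformal Robustness Control? A k-Point Criterion for Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal Robustness Control (CRC) optimizes a prediction set subject to a guarantee on the resulting decision, without requiring the set to cover the outcome. Optimizing over all sets attains the best possible risk certificate, but implementations use boxes or ellipsoids. We determine the population cost of this restriction for bounded outcomes in $\mathbb R^q$, compact convex decision sets in $\mathbb R^k$, and losses convex in each argument, with ties between robust decisions broken favorably. A family of convex sets that can be continuously inflated is lossless if and only if it approximates the convex hull of every $k$ points. Otherwise its certificate can be worse by an arbitrary factor. Under a coverage constraint, the family must approximate every polytope. For $q\ge2$, it follows that boxes are lossless exactly when $k=1$ and ellipsoids exactly when $k\le2$. We also show that CRC with ellipsoids matches every convex covering set widened by an explicit factor $\gamma_k\in[\sqrt{k-1},\sqrt k]$, whatever the value of $q$. This constant is optimal for every $k$ and every $q\ge k-1$. The corresponding factor under coverage is at least $\sqrt q$.

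## 1 Introduction

A planner who commits resources before demand is known needs both a decision $z$ and a bound $r$ on the loss $\phi(Y,z)$. The bound, called a *risk certificate*, should be small while satisfying

$$\mathbb P\{\phi(Y,z)\le r\}\ge1-\alpha. \tag{1}$$

Robust optimization obtains both from a prediction set $U$, by minimizing the largest loss on $U$. The usual way to ensure (1) is to require coverage:

$$\mathbb P\{Y\in U\}\ge1-\alpha. \tag{2}$$

Hu et al. (2026) proposed CRC, which optimizes $U$ under (1) directly. Their Theorem 3.1 shows that optimizing over all sets is as good as optimizing over all pairs $(z,r)$. Their algorithm and excess-certificate bounds, however, concern a parametrized family such as boxes or ellipsoids. Within a family, their Proposition B.2 shows that CRC is never worse than coverage control and is sometimes better.

This leaves two questions. For which families does the equivalence of their Theorem 3.1 survive? When it fails, how much does dropping coverage recover? We answer both for bounded outcomes and losses convex in each argument. Our positive results select a suitable robust decision when there are several, and our lower bounds hold for every selection. The contributions are as follows.

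(1) **A characterization.** A continuously inflatable family is lossless for all problems with $k$ decision variables exactly when its closure contains every convex hull of $k$ points. For $q\ge2$, a lossless semialgebraic family needs at least $kq$ parameters, and $kq+1$ suffice. No semialgebraic family is lossless under coverage.

(2) **A sharp analogue of John's theorem.** CRC with ellipsoids matches any convex covering set whose widths have been multiplied by $\gamma_k$, where $\gamma_1,\dots,\gamma_5=1,\,1,\,5/3,\,2,\,11/5$. If $q\ge k-1$, no smaller constant works, even if the certificate is allowed an arbitrary fixed extra factor.

(3) **Transfer to test-time decisions.** For boxes, ellipsoids and padded scenario sets, the positive results hold pointwise in the covariate and preserve finite-sample conformal guarantees.

## 2 Related Works

Conditional robust optimization (Chenreddy et al., 2022) is commonly combined with conformal coverage (Johnstone & Cox, 2021; Sun et al., 2023). Kiyani et al. (2025) proved that coverage loses nothing when the sets are unrestricted. Chen et al. (2026) learn polyhedral sets under coverage.

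It is classical that a probabilistic guarantee does not require coverage (Ben-Tal et al., 2009). Bertsimas et al. (2018) characterize such guarantees for constraints concave in the uncertainty. Lam & Qian (2019) and Bao et al. (2026) calibrate feasibility directly and prove optimality relative to a chosen family. Wang et al. (2026) show that an ellipsoid is exact for a single affine constraint under Gaussian data and a conditional value-at-risk criterion, and that reshaping can help with several constraints. We compare the best member of a family with the unrestricted optimum, in the worst case over distributions and convex losses.

Two classical results are closest to ours. The first is John's (1948) theorem, which bounds the cost of enclosing a convex set in an ellipsoid in terms of the outcome dimension $q$.

The second is the Helly-type theorem of Levin (1969), which is closely related to scenario optimization (Calafiore & Campi, 2005). It says that $k+1$ scenarios preserve the value of a convex minimax problem in $\mathbb R^k$. This already implies that hulls of $k+1$ points are lossless for CRC. It does not give a guarantee for a set that merely encloses those scenarios, because enlarging the set moves the decision, and the new decision may fail on other outcomes. We instead let the scenarios vary continuously with the decision and take a fixed point. The tools, barycentric coloring and Kakutani's theorem, are standard.

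## 3 The Cost of Restricting the Prediction Set

### 3.1 Problem setup

Fix $k,q\ge1$ and $\alpha\in(0,1)$. Covariates are suppressed until Section 4. An *instance* consists of a decision set, a loss and a law of $Y$ satisfying the following condition.

**Condition 3.1.** The set $\mathcal Z\subset\mathbb R^k$ is nonempty, compact and convex. The loss $\phi:\mathbb R^q\times\mathcal Z\to\mathbb R$ is continuous and convex in each argument. The outcome $Y$ lies in a closed ball $\mathcal Y$ centered at the origin.

Call an instance *simple* if $Y$ has finite support and $\phi\ge1$ is jointly convex and piecewise linear.

Let $\mathcal K$ be the space of nonempty compact convex subsets of $\mathbb R^q$ with the Hausdorff metric, and let $B$ be the Euclidean unit ball. For $U\in\mathcal K$, write

$$F_U(z)=\max_{y\in U}\phi(y,z),\qquad r(U)=\min_{z\in\mathcal Z}F_U(z),\qquad Z(U)=\arg\min_{z\in\mathcal Z}F_U(z).$$

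For a family $\mathcal F\subset\mathcal K$ with closure $\overline{\mathcal F}$, define

$$\begin{aligned}
V^*&=\inf\{r:\text{(1) holds for some }z\in\mathcal Z\},\\
V_{\rm rob}(\mathcal F)&=\inf\{r(U):U\in\mathcal F,\ \mathbb P\{\phi(Y,z)\le r(U)\}\ge1-\alpha\text{ for some }z\in Z(U)\},\\
V_{\rm cov}(\mathcal F)&=\inf\{r(U):U\in\mathcal F\text{ satisfies (2)}\}.
\end{aligned}$$

Then $V^*\le V_{\rm rob}(\mathcal F)\le V_{\rm cov}(\mathcal F)$. We call $\mathcal F$ *lossless* if $V_{\rm rob}(\mathcal F)=V^*$ for every instance, and *lossless under coverage* if the same holds for $V_{\rm cov}$. The words "for some $z\in Z(U)$" express favorable tie-breaking. They have no effect when $\phi$ is strictly convex in $z$.

**Condition 3.2 (Inflation).** There is a continuous map $(U,s)\mapsto T_s(U)$ from $\overline{\mathcal F}\times[0,\infty)$ to $\overline{\mathcal F}$ such that $T_0(U)=U$ and, for $s>0$, $T_s(U)\in\mathcal F$ and $T_s(U)\supset U+sB$.

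The following three families satisfy this condition.

- **Boxes.** For axis-parallel boxes, take $T_s(U)=U+s[-1,1]^q$.
- **Ellipsoids.** The family $\mathcal E$ consists of the sets $E(\mu,M)=\mu+M^{1/2}B$ with $M\succ0$. Its closure allows $M\succeq0$. Take $T_s(E(\mu,M))=E(\mu,(1+s)(M+sI))$. The required inclusion follows by applying Cauchy–Schwarz to the support function $a^\top\mu+\sqrt{a^\top Ma}$.
- **Padded scenario sets.** These are the sets $\operatorname{conv}\{y_1,\dots,y_k\}+tB$ with $t>0$. Take $T_s(U)=U+sB$.

### 3.2 Lossless families

**Theorem 3.1 (The $k$-point criterion).** *Let $\mathcal F\subset\mathcal K$.*

*(a) If $\mathcal F$ satisfies Condition 3.2 and $\overline{\mathcal F}$ contains every polytope with at most $k$ vertices, then $\mathcal F$ is lossless.*

*(b) If $\overline{\mathcal F}$ misses one such polytope, then $V_{\rm rob}(\mathcal F)/V^*$ is unbounded over simple instances.*

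*(c) Both statements hold for coverage when the bound on the number of vertices is removed.*

**Corollary 3.1.** *Let $q\ge2$. Boxes are lossless if and only if $k=1$. Ellipsoids are lossless if and only if $k\le2$. Padded scenario sets, which have $kq+1$ parameters, are lossless for every $k$.*

A family $\{U_\theta:\theta\in\Theta\}\subset\mathcal K$ with $\Theta\subset\mathbb R^p$ is *semialgebraic with $p$ parameters* if the set $\{(\theta,y):\theta\in\Theta,\ y\in U_\theta\}$ is semialgebraic. All three families above are of this kind.

**Corollary 3.2.** *Let $q\ge2$. Every lossless semialgebraic family has at least $kq$ parameters. No semialgebraic family is lossless under coverage.*

### 3.3 The sharp constant for ellipsoids

For $k\ge3$ and $q\ge2$, ellipsoids admit no finite approximation ratio. We therefore measure their cost as John's theorem does, by enlarging the competing set. For $S\in\mathcal K$ and $\gamma\ge1$, put

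$$S^{[\gamma]}=S+\frac{\gamma-1}{2}(S-S),\qquad V^{[\gamma]}=\inf\{r(S^{[\gamma]}):S\in\mathcal K,\ \mathbb P\{Y\in S\}\ge1-\alpha\}.$$

This operation multiplies the width of $S$ in every direction by $\gamma$. If $S=-S$, then $S^{[\gamma]}=\gamma S$. Also $V^{[1]}=V^*$, by (4) in Appendix A. Define

$$\gamma_k=\max\Big\{\tau+\sqrt{(k-1)(1-\tau^2)}:\ \tau=1-\tfrac{2i}{k},\ i=0,\dots,k\Big\}. \tag{3}$$

Cauchy–Schwarz gives $\gamma_k\le\sqrt k$. Taking $\tau=0$ for even $k$ and $\tau=1/k$ for odd $k$ gives $\gamma_k\ge\sqrt{k-1}$.

**Theorem 3.2 (Sharp widening constant).**

*(a) Every instance satisfies $V_{\rm rob}(\mathcal E)\le V^{[\gamma_k]}$ and $V_{\rm cov}(\mathcal E)\le V^{[\sqrt{q+1}]}$.*

*(b) If $1\le\gamma<\gamma_{\min(k,q+1)}$, then $V_{\rm rob}(\mathcal E)/V^{[\gamma]}$ is unbounded over simple instances.*

*(c) If $1\le\gamma<\gamma_{q+1}$, then $V_{\rm cov}(\mathcal E)/V^{[\gamma]}$ is unbounded over simple instances, for every $k$.*

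Thus the optimal constant for CRC is exactly $\gamma_k$ whenever $q\ge k-1$. The optimal constant for coverage lies in $[\sqrt q,\sqrt{q+1}]$. Once $k\ge q+1$, the CRC constant lies in that interval too, so almost all of its advantage in this measure disappears.

For homogeneous losses, widening translates into a ratio of certificates. An example is the tracking error $\|A(z)y\|$ with $A$ affine in $z$.

**Corollary 3.3.** *Let $d=\min(k,q)$, and consider instances with $V^*>0$ in which every $\phi(\cdot,z)$ is a seminorm. Over these instances,*

$$\sqrt{d-1}\le\sup\frac{V_{\rm rob}(\mathcal E)}{V^*}\le\sqrt d,\qquad \sup\frac{V_{\rm cov}(\mathcal E)}{V^*}=\sup\frac{V_{\rm cov}(\mathcal E)}{V_{\rm rob}(\mathcal E)}=\sqrt q.$$

**Remark 3.1.** The lower bounds for ellipsoids need a loss that is nonlinear in $y$. Suppose $\phi(\cdot,z)$ is affine and $(z,r)$ satisfies (1). A sufficiently large ball inside $\{y:\phi(y,z)\le r+\varepsilon\}$ contains $\{y\in\mathcal Y:\phi(y,z)\le r\}$. Hence $V_{\rm cov}(\mathcal E)=V^*$ for such losses. The experiments of Hu et al. (2026) use affine losses, and the example in their Proposition B.2 fixes the center and shape of the ellipsoid. The separations above persist when both are optimized.

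Proofs are given in Appendices A–C.

## 4 Test-Time Decisions with Covariates

The positive results convert a convex covering set into a member of the chosen family. The conversion depends on the loss and the decision set, but not on the distribution.

**Theorem 4.1.** *Assume Condition 3.1. Let $(\mathcal F,\gamma)$ be ellipsoids with $\gamma=\gamma_k$, padded scenario sets with $\gamma=1$, or, when $k=1$, boxes with $\gamma=1$. For each $\varepsilon>0$ there is a Borel map $S\mapsto(U_S,z_S)$ on $\mathcal K$ such that $U_S\in\mathcal F$, $z_S\in Z(U_S)$, and*

$$\max_{y\in S}\phi(y,z_S)\le r(U_S)\le r(S^{[\gamma]})+\varepsilon.$$

*Consequently, if a random set $S\in\mathcal K$, built from data and a test covariate $X_{n+1}$, contains $Y_{n+1}$ with probability at least $1-\alpha$, then*

$$\mathbb P\{\phi(Y_{n+1},z_S)\le r(U_S)\}\ge1-\alpha.$$

For example, take a measurable policy $(z(x),\rho(x))$ satisfying the marginal version of (1), and suppose the sets $S(x)=\{y\in\mathcal Y:\phi(y,z(x))\le\rho(x)\}$ are nonempty. When $\gamma=1$, Theorem 4.1 gives a valid policy in $\mathcal F$ whose certificate is at most $\rho(x)+\varepsilon$ for every $x$. The lower bounds apply with a constant covariate, so a more expressive model for the center and shape cannot remove them.

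## 5 A Capacity Planning Example

One unit of demand arrives at one of three sites. Thus $Y$ is uniform on $\{e_1,e_2,e_3\}$ in the plane $y_1+y_2+y_3=1$. Let $\alpha<1/3$. Capacities $z\in[0,1]^3$ have unit cost, while shortages and reverse flows incur a penalty $K$:

$$\phi(y,z)=\sum_jz_j+K\max_j\max\{0,\ y_j-z_j,\ -y_j\}.$$

Buying full capacity shows that $V^*\le3$.

**Three decision variables.** Suppose a CRC-feasible ellipse has certificate $\delta K$ with $\delta<1$. All three outcomes must be protected, so $z_j\ge1-\delta$. The optimizer never buys more positive capacity than the largest demand in the ellipse. Each coordinate therefore has maximum at least $1-\delta$ on the ellipse, and its minimum is at least $-\delta$. Every coordinate of the center is then at least $1/2-\delta$. These coordinates sum to one, so the certificate is at least $K/6$.

**Two decision variables.** Now fix $z_3=1$ in advance. A thin ellipse around the segment $[e_1,e_2]$ has certificate arbitrarily close to $3$ or below. It also protects $e_3$, where no penalty is incurred. In contrast, an ellipse with certificate $\delta K$ that covers all three outcomes has center coordinates at least $(1-\delta)/2$. Coverage therefore costs at least $K/3$.

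## 6 Conclusion and Discussion

For bounded outcomes and convex losses, dropping coverage changes what a family of prediction sets must represent. It needs only polytopes with $k$ vertices, where coverage needs all polytopes. This determines how far the equivalence theorem of Hu et al. (2026) extends to inflatable families, and it leads to the sharp constant for ellipsoids.

Our positive results are existence theorems. They do not show that gradient training finds the sets, and they select a particular minimizer when the robust problem has several. Whether the constant $\gamma_k$ can be attained efficiently for losses given as a maximum of affine functions is left open.

## A Enclosing k Points Is Sufficient

The function $F_U(z)$ is jointly continuous in $(U,z)$ and convex in $z$. Hence $r$ is continuous, and $Z$ has a closed graph and nonempty convex values. If $(z,\rho)$ satisfies (1), then

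$$S=\{y\in\mathcal Y:\phi(y,z)\le\rho\}\quad\text{satisfies}\quad S\in\mathcal K,\quad \mathbb P\{Y\in S\}\ge1-\alpha,\quad r(S)\le\rho. \tag{4}$$

This is the sublevel-set construction of Kiyani et al. (2025) and Hu et al. (2026).

The first lemma finds $k$ continuously varying outcomes that expose every bad decision.

**Lemma A.1.** *Let $S\in\mathcal K$, $D\ge r(S)$ and $\delta>0$. There is a continuous map $\mathbf y=(y_1,\dots,y_k):\mathcal Z\to S^k$ such that*

$$F_S(z)\ge D+\delta\quad\Longrightarrow\quad\max_j\phi(y_j(z),z)>D.$$

*Proof.* Let $A=\{z\in\mathcal Z:F_S(z)\ge D+\delta\}$. If $A$ is empty, any constant map works. Otherwise fix $z^*\in Z(S)$. The set $A$ is compact and excludes $z^*$. Put $\pi(z)=(z-z^*)/\|z-z^*\|_2\in\mathbb S^{k-1}$. For $y\in S$, define

$$O_y=\mathbb S^{k-1}\setminus\pi(\{z\in A:\phi(y,z)\le D\}).$$

This set is open, since its complement is compact.

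The sets $O_y$ cover the sphere. A direction outside $\pi(A)$ lies in all of them. For $u\in\pi(A)$, let $z_0$ be the point of $A\cap\pi^{-1}(u)$ nearest to $z^*$, and choose $y\in S$ with $\phi(y,z_0)>D$. Every $z\in A\cap\pi^{-1}(u)$ has $z_0$ on the segment $[z^*,z]$. Since $\phi(y,z^*)\le D$, convexity forces $\phi(y,z)>D$. Thus $u\in O_y$.

By the Lebesgue number lemma, we can triangulate the sphere so finely that, in the barycentric subdivision, the open star of each vertex $v$ lies in some $O_{y_v}$. Give $v$ color $j\in\{1,\dots,k\}$ if it is the barycenter of a face with $j$ vertices. No simplex of the subdivision has two vertices of the same color.

Let $\lambda_v(u)$ be the barycentric coordinates of $u$, fix $o\in S$, and set

$$\tilde y_j(u)=o+\sum_{v\text{ of color }j}\frac{\lambda_v(u)}{\max_w\lambda_w(u)}\,(y_v-o).$$

These maps are continuous. At most one summand is nonzero, so $\tilde y_j(u)\in S$. If $v$ maximizes $\lambda_v(u)$ and has color $j$, then $\tilde y_j(u)=y_v$ and $u\in O_{y_v}$.

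Finally, let $\chi(z)=\min\{1,\|z-z^*\|_2/\operatorname{dist}(z^*,A)\}$. Define $y_j(z^*)=o$ and, for $z\ne z^*$,

$$y_j(z)=o+\chi(z)\big(\tilde y_j(\pi(z))-o\big).$$

These maps are continuous and take values in $S$. For $z\in A$ we have $\chi(z)=1$, so $\pi(z)\in O_{y_j(z)}$ for some $j$. This implies $\phi(y_j(z),z)>D$. $\square$

**Proposition A.1.** *Let $\mathcal F$ satisfy Condition 3.2, and let $S,Q\in\mathcal K$. Suppose $W:S^k\to\overline{\mathcal F}$ is continuous and $\{y_1,\dots,y_k\}\subset W(\mathbf y)\subset Q$ for every $\mathbf y$. Then, for each $\varepsilon>0$, there are $U\in\mathcal F$ and $z\in Z(U)$ with*

$$F_S(z)\le r(U)\le r(Q)+\varepsilon. \tag{5}$$

*Proof.* Put $D=r(Q)+\varepsilon$. The hypothesis gives $S\subset Q$, so $D\ge r(S)$. By uniform continuity, there is $s_0>0$ such that $r(T_{s_0}(W(\mathbf y)))\le D$ for all $\mathbf y\in S^k$. With $s_1=s_0+1+\operatorname{diam}S$, we also have $S\subset T_{s_1}(W(\mathbf y))$ for all $\mathbf y$.

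Fix $\delta>0$, take $\mathbf y(\cdot)$ from Lemma A.1, and write $U(z,s)=T_s(W(\mathbf y(z)))$. On the compact convex set $\mathcal Z\times[s_0,s_1]$, consider the correspondence

$$(z,s)\mapsto Z(U(z,s))\times\big\{\Pi\big(s+D-r(U(z,s))\big)\big\},$$

where $\Pi$ is projection onto $[s_0,s_1]$. It has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point $(z,s)$. Write $U=U(z,s)$, so that $z\in Z(U)$.

If $s>s_0$, the fixed-point equation gives $r(U)\le D$. If $s=s_0$, the same inequality holds by the choice of $s_0$. Since $U$ contains every $y_j(z)$, we obtain $\max_j\phi(y_j(z),z)\le D$. Lemma A.1 then gives $F_S(z)<D+\delta$.

If $s<s_1$, the fixed-point equation also gives $r(U)\ge D$, so $F_S(z)<r(U)+\delta$. If $s=s_1$, then $S\subset U$, so $F_S(z)\le r(U)$. In both cases,

$$F_S(z)-\delta\le r(U)\le D.$$

Let $\delta\to0$ along a sequence on which $(\mathbf y(z),s,z)$ converges in $S^k\times[s_0,s_1]\times\mathcal Z$. The limiting set belongs to $\mathcal F$ because $s_0>0$ does not depend on $\delta$. Continuity gives $z\in Z(U)$ and (5) in the limit. $\square$

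If $S$ has coverage $1-\alpha$, the first inequality in (5) makes $U$ feasible for CRC.

## B Tools for the Lower Bounds

The next lemma shows that each decision variable can force the prediction set to reach one prescribed half-space.

**Lemma B.1.** *Let $Q$ be a polytope, $v_1,\dots,v_m\in Q$, and $f_1,\dots,f_m$ affine functions with $f_j(v_j)=1$. Suppose no $U\in\overline{\mathcal F}$ satisfies both $U\subset Q$ and $\max_Uf_j\ge1$ for all $j$. Then there are constants $C,\delta>0$ and a law with $\mathbb P\{Y\in\{v_1,\dots,v_m\}\}=1-\alpha$ such that, for every $K>0$:*

*(a) if $m\le k$, some simple instance with this law has $r(Q)\le C$ and $V_{\rm rob}(\mathcal F)\ge\delta K$;*

*(b) for any $m$, some simple instance with this law has $r(Q)\le C$ and $V_{\rm cov}(\mathcal F)\ge\delta K$.*

*Proof.* Let $d_Q$ be the $\ell_\infty$ distance to $Q$, which is convex and piecewise linear. Bounded subsets of $\mathcal K$ are relatively compact. Hence there is $\delta\in(0,1)$ such that no $U\in\mathcal F$ satisfies

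$$\max_Ud_Q\le\delta\quad\text{and}\quad\max_Uf_j\ge1-\delta\ \text{ for all }j. \tag{6}$$

Give mass $(1-\alpha)/m$ to each $v_j$, and mass $\alpha$ to a point $v_0$ with $d_Q(v_0)\ge1$. Put $b=\max_j\max_Qf_j$ and $C=1+mb$.

(a) Take $\mathcal Z=[0,b]^m$, embedded in $\mathbb R^k$, and

$$\phi(y,z)=1+\sum_jz_j+K\max\{d_Q(y),\ f_1(y)-z_1,\dots,f_m(y)-z_m\}.$$

The decision $(b,\dots,b)$ gives $r(Q)\le C$.

Suppose $U\in\mathcal F$ is feasible with decision $z\in Z(U)$ and $r(U)<\delta K$. Then $\max_Ud_Q<\delta$. The certificate fails at $v_0$, so it must hold at every other $v_j$. This gives $z_j>1-\delta>0$ for all $j$.

If $z_j>\max_Uf_j$, a small decrease in $z_j$ leaves the penalty unchanged on $U$ and lowers $F_U$. This contradicts $z\in Z(U)$. Therefore $\max_Uf_j\ge z_j>1-\delta$ for all $j$. So $U$ satisfies (6), which is impossible.

(b) Take $\phi=1+Kd_Q$, so that $r(Q)=1$. A covering set with $r(U)<\delta K$ excludes $v_0$ and hence contains $v_1,\dots,v_m$. It again satisfies (6). $\square$

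Replacing $\sum_j z_j$ by $\sum_j(z_j+z_j^2)$ in (a) changes only the constant $C$. The obstruction therefore persists for losses strictly convex in $z$.

**Lemma B.2.** *Let $E=E(\mu,M)\subset\mathbb R^m$ be a possibly degenerate ellipsoid, and let $R=\max_{u\in E}\|u\|_1$.*

*(a) If $\max_E|u_j|\ge1$ for all $j$, then $R\ge\sqrt{m-1}$.*

*(b) If $E\subset H:=\{u:\sum_ju_j=1\}$ and $\max_Eu_j\ge1$ for all $j$, then $R\ge\gamma_m$.*

*Proof.* Every $\sigma\in\{-1,1\}^m$ satisfies $\sigma^\top\mu+\sqrt{\sigma^\top M\sigma}\le R$. Hence

$$\sigma^\top M\sigma\le(R-\sigma^\top\mu)^2. \tag{7}$$

(a) Reflecting and shrinking coordinates does not increase $R$. We may therefore assume $\mu_j\ge0$ and $\mu_j+\sqrt{M_{jj}}=1$. With $a=\sum_j\mu_j\le R$, this gives $\operatorname{tr}M-\|\mu\|_2^2=m-2a$.

If $a\ge m/2$, then $R\ge m/2\ge\sqrt{m-1}$. Otherwise, average (7) over independent signs with mean $\tau\in[0,1]$:

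$$(1-\tau^2)\operatorname{tr}M\le(R-\tau a)^2+(1-\tau^2)\|\mu\|_2^2.$$

Thus $R\ge\tau a+\sqrt{(1-\tau^2)(m-2a)}$. Maximizing over $\tau$ gives $R^2\ge a^2+m-2a\ge m-1$.

(b) Since $E\subset H$, we have $R\ge1$, which settles $m\le2$. Let $m\ge3$. If some coordinate is at least $1$ throughout $E$, apply (a) to the other coordinates. This gives $R\ge1+\sqrt{m-2}\ge\sqrt m\ge\gamma_m$.

Otherwise every coordinate takes the value $1$ somewhere on $E$, so $M_{jj}\ge(1-\mu_j)^2$. From $E\subset H$ we have $\mathbf 1^\top\mu=1$ and $M\mathbf 1=0$. In particular, $\operatorname{tr}M-\|\mu\|_2^2\ge m-2$.

Let $\sigma$ be uniform over sign vectors with exactly $i$ negative entries, and put $\tau=1-2i/m$. Its mean is $\tau\mathbf 1$, and its covariance is $\beta(I-\mathbf 1\mathbf 1^\top/m)$ with $\beta=(1-\tau^2)m/(m-1)$. Averaging (7) gives

$$\beta\operatorname{tr}M\le(R-\tau)^2+\beta\big(\|\mu\|_2^2-1/m\big).$$

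Therefore $(R-\tau)^2\ge\beta(m-2+1/m)=(m-1)(1-\tau^2)$. Since $R\ge1\ge\tau$, maximizing over $i$ proves the claim. $\square$

## C Proofs of the Main Results

### C.1 Proof of Theorem 3.1

(a) Given $(z,\rho)$ satisfying (1), take $S$ from (4). Apply Proposition A.1 with $W(\mathbf y)=\operatorname{conv}\{y_1,\dots,y_k\}$ and $Q=S$. It yields a feasible $U\in\mathcal F$ with $r(U)\le\rho+\varepsilon$.

(b) Let $Q\notin\overline{\mathcal F}$ have vertices $v_1,\dots,v_m$ with $m\le k$. Choose affine $f_j$ equal to $1$ at $v_j$ and smaller elsewhere on $Q$. A compact convex subset of $Q$ on which every $f_j$ reaches $1$ contains all the vertices, so it equals $Q$. Lemma B.1(a) applies and gives $1\le V^*\le C$ and $V_{\rm rob}(\mathcal F)\ge\delta K$. Let $K\to\infty$.

(c) If $\overline{\mathcal F}$ contains all polytopes, it equals $\mathcal K$. For $S$ from (4), the sets $T_s(S)\in\mathcal F$ satisfy (2), and their certificates tend to $r(S)$ as $s\to0$. If a polytope is missing, argue as in (b) using Lemma B.1(b). $\square$

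### C.2 Proofs of Corollaries 3.1 and 3.2

The closure of the boxes contains all points but no oblique segment. The closure of the ellipsoids contains all points and segments but no triangle, since its members are centrally symmetric. The closure of the padded scenario sets contains all hulls of $k$ points. Corollary 3.1 now follows from Theorem 3.1.

For Corollary 3.2 we use the following theorem (Lion & Speissegger, 2004). The Hausdorff closure of a uniformly bounded semialgebraic family of compact sets with $p$ parameters is contained in a semialgebraic family $\{U'_\eta\}$ whose index set has dimension at most $p$.

Let $\mathcal F$ be lossless and semialgebraic with $p$ parameters. Apply this theorem to the members of $\mathcal F$ contained in $2B$. Let $\Omega$ consist of the $k$-tuples in the interior of $B$ in which no point lies in the hull of the others. It is open in $\mathbb R^{kq}$, and it is nonempty because $q\ge2$.

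By Theorem 3.1(b), the semialgebraic set

$$\{(\mathbf y,\eta):\mathbf y\in\Omega,\ \operatorname{conv}\{y_1,\dots,y_k\}=U'_\eta\}$$

projects onto $\Omega$, so its dimension is at least $kq$. Each fiber over $\eta$ has at most $k!$ points, so its dimension is at most $p$. Hence $p\ge kq$.

If $\mathcal F$ were lossless under coverage, its closure would contain all polytopes. The same argument would then give $p\ge mq$ for every $m$, which is impossible. $\square$

### C.3 Proof of Theorem 3.2

(a) Let $G=\{u\in\mathbb R^k:\sum_ju_j=1,\ \|u\|_2\le1\}$. This is a ball within a hyperplane, with center $\mathbf 1/k$ and radius $\sqrt{1-1/k}$, and it contains every $e_j$. If the entries of a sign vector $\sigma$ average to $\tau$, then

$$\max_{u\in G}\sigma^\top u=\tau+\sqrt{1-1/k}\,\|\sigma-\tau\mathbf 1\|_2=\tau+\sqrt{(k-1)(1-\tau^2)}.$$

Thus $\max_G\|u\|_1=\gamma_k$.

For $S\in\mathcal K$ and $\mathbf y\in S^k$, define $W(\mathbf y)=\{\sum_ju_jy_j:u\in G\}$. This set belongs to $\overline{\mathcal E}$, depends continuously on $\mathbf y$, and contains every $y_j$. Separating the positive and negative coefficients gives

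$$\sum_ju_jy_j=a+t(a-b),\qquad a,b\in S,\qquad t=\frac{\|u\|_1-1}{2}\le\frac{\gamma_k-1}{2}.$$

Since $S-S$ is convex and contains $0$, we have $W(\mathbf y)\subset S^{[\gamma_k]}$. Proposition A.1 with $Q=S^{[\gamma_k]}$ proves the first inequality.

For the second, we use John's theorem: an origin-symmetric compact convex set $L\subset\mathbb R^n$ satisfies $L\subset E'\subset\sqrt nL$ for some possibly degenerate ellipsoid $E'$. Apply it to the convex hull $L$ of $\pm(S\times\{1\})$ in $\mathbb R^{q+1}$. Slicing $E'$ at height $1$ gives $E\in\overline{\mathcal E}$ containing $S$. Each point of $E$ has the form $\lambda a-\nu b$ with $a,b\in S$, $\lambda+\nu=\sqrt{q+1}$ and $\lambda-\nu=1$. Hence $E\subset S^{[\sqrt{q+1}]}$. Now use $T_s(E)$ and let $s\to0$.

(b) Put $m=\min(k,q+1)$ and identify $H\subset\mathbb R^m$ with an affine subspace of $\mathbb R^q$. Let $v_j=e_j$, and let $f_j$ be an affine extension of the $j$th coordinate. Take $S=\operatorname{conv}\{e_1,\dots,e_m\}$ and $Q=S^{[\gamma]}$.

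The polytope $Q$ lies in $\{u\in H:\|u\|_1\le\gamma\}$. Since $\gamma<\gamma_m$, Lemma B.2(b) verifies the hypothesis of Lemma B.1 for $\mathcal E$. The resulting instances have $1\le V^{[\gamma]}\le r(Q)\le C$ and $V_{\rm rob}(\mathcal E)\ge\delta K$.

(c) Repeat the argument with $m=q+1$ and Lemma B.1(b). $\square$

### C.4 Proof of Corollary 3.3

*Upper bounds.* For seminorm losses, the set $S$ in (4) is origin-symmetric and $r(\gamma S)=\gamma r(S)$. Theorem 3.2(a) gives $V_{\rm rob}(\mathcal E)\le\sqrt k\,V^*$. John's theorem applied to $S$ gives $V_{\rm rob}(\mathcal E)\le V_{\rm cov}(\mathcal E)\le\sqrt q\,V^*$.

*Lower bound for CRC.* We may assume $d\ge2$. Let $u$ denote the first $d$ coordinates of $y$. For $\eta>0$, take $\mathcal Z=[0,d]^d$ and

$$\phi(y,z)=\max\Big\{c(z)\|u\|_1,\ \max_jz_j|u_j|\Big\},\qquad c(z)=1+\eta\Big(1-d^{-2}\sum_jz_j\Big).$$

Put mass $(1-\alpha)/d$ at each of $e_1,\dots,e_d$ and mass $\alpha$ at $d\,e_1$. Then $1\le V^*\le1+\eta$, where the upper bound uses $z=0$.

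Consider a feasible ellipsoid with decision $z$ and certificate $\rho<d$. The certificate fails at $d\,e_1$, so it holds at every $e_j$, and $z_j\le\rho<d$. Let $h_j$ and $R$ be the maxima of $|u_j|$ and $\|u\|_1$ on the ellipsoid. Then

$$\rho=\max\{c(z)R,\ \max_jz_jh_j\}>0.$$

Suppose $h_j<1$ for some $j$, so that $z_jh_j<\rho$. A small increase in $z_j$ makes $c(z)R<\rho$ and keeps $z_jh_j<\rho$. Multiplying the new decision by a number slightly below one then makes every term smaller than $\rho$. This contradicts optimality.

Thus every $h_j\ge1$, and Lemma B.2(a) gives $\rho\ge R\ge\sqrt{d-1}$. Let $\eta\to0$.

*Lower bound for coverage.* Take $\phi=\|y\|_1$, with mass $(1-\alpha)/(2q)$ at each $\pm e_j$ and mass $\alpha$ at $2q\,e_1$. The ball $q^{-1/2}B$ shows that $V_{\rm rob}(\mathcal E)=V^*=1$. A covering ellipsoid with certificate below $2q$ contains every $\pm e_j$, so $M_{jj}\ge1$. Its certificate is at least $\max_\sigma\sqrt{\sigma^\top M\sigma}\ge\sqrt{\operatorname{tr}M}\ge\sqrt q$. $\square$

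### C.5 Proof of Theorem 4.1

Each of the three families is a continuous image of a $\sigma$-compact parameter set, so it is $\sigma$-compact in $\mathcal K$. Consider the triples $(S,U,z)$ with $U\in\mathcal F$, $z\in Z(U)$ and

$$F_S(z)\le r(U)\le r(S^{[\gamma]})+\varepsilon.$$

Apart from $U\in\mathcal F$, these conditions are closed. The triples therefore form a Borel set with $\sigma$-compact sections over $S$. The sections are nonempty by the applications of Proposition A.1 in Appendices C.1 and C.3, which work for every $S\in\mathcal K$.

The Arsenin–Kunugui theorem (Kechris, 1995, Theorem 18.18) states that a Borel subset of a product of Polish spaces with $\sigma$-compact sections admits a Borel selection. This gives the required map. The probability bound follows because $Y_{n+1}\in S$ implies $\phi(Y_{n+1},z_S)\le F_S(z_S)\le r(U_S)$. $\square$
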